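# LIMITS OF MOMENT-BASED FENCE METHODS FOR BINARY RANDOM-INTERCEPT MODELS

Claude

*Autonomous unpublished manuscript*

For generalized linear mixed models, the fence method of Jiang, Rao, Gu and Nguyen measures lack of fit through marginal means. We ask how far it can be improved by reweighting, retuning or using higher moments. The problem is to decide whether a nonlinear term belongs in a binary model with a normal random intercept. There are $m$ clusters, with size of order $k$, that share the values of one covariate with nonzero slope. The full data have effective sample size $mk$. For the logit link and equally spaced covariate values, under a nondegeneracy condition, every rule based on first-order sample moments has effective sample size $O\{(m+k)\kappa_k\}$, where $\kappa_k$ is the quasi-likelihood information of a cluster. A weighted fence attains this bound locally when $k=O(m)$. For a polynomial term, $\kappa_k=\exp\{(2/\sigma^2+o(1))(\log\log k)^2\}$, where $\sigma^2$ is the variance of the intercept. For a general term, the upper growth exponent of $\kappa_k$ is a harmonic measure, and every exponent in $(0,1)$ occurs. A second-order fence restores the rate $mk$. For the probit link and finitely many replicated covariate values, no fixed order suffices: if $m/\log k\to\infty$, every rule based on moments of a fixed order has effective sample size $O(m)$.

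**1. Introduction.** In 1894, Karl Pearson fitted a mixture of two normal curves to Weldon's measurements of crabs by matching moments [18]. Twenty-eight years later, Fisher [6] asked what fraction of a sample the method of moments throws away. The question returns whenever a likelihood is replaced by something easier to compute.

One such replacement occurs in the fence method of Jiang, Rao, Gu and Nguyen [11]. A candidate model $M$ is retained if

$$\hat Q_M-\hat Q_{M_{\rm f}}\le c_n\hat\sigma_{M,M_{\rm f}},\tag{1}$$

and the simplest retained model is selected. Here $\hat Q_M$ is the minimum over $M$ of a lack-of-fit measure $Q$, $M_{\rm f}$ is the full model, $\hat\sigma_{M,M_{\rm f}}$ is a scale estimate and $c_n$ is a tuning constant. Two motivations in [11] are that a mixed model has no obvious effective sample size, and that the likelihood of a generalized linear mixed model (GLMM) is hard to evaluate. For GLMMs, in Sections 3.1 and 5.3 of that paper, $Q$ is the sum of squared differences between the responses and their marginal means.

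The consistency theorems of [11] concern fixed parameters and do not say how small a coefficient can be detected. Later work has simplified the choice of $c_n$ (Jiang, Nguyen and Rao [10]) and extended the method in several directions; see Jiang [9] and Müller, Scealy and Welsh [16].

The closest earlier results concern estimation. Jiang [8] and Jiang and Zhang [13] developed moment estimators for GLMMs. Neuhaus [17] and Chaganty and Joe [2] studied the efficiency of estimating equations for binary clusters of fixed size, and the latter found it to be high for suitable weights. Xie and Yang [21] gave limit theorems for estimating equations with growing clusters. Cox and Reid [4] showed that a pairwise likelihood can lose efficiency as the dimension grows. For maximum likelihood in GLMMs with canonical link and large clusters, Jiang, Wand and Bhaskaran [12] showed that within-cluster coefficients are estimated at the rate given by the total number of observations. To our knowledge, this literature gives neither the growth of the marginal-mean information in the logistic-normal model nor lower bounds for all procedures based on given moments.

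We obtain both for the problem of adding a nonlinear term to a linear trend. There are four main findings.

(i) For the logit link and equally spaced covariate values, no weighting or tuning based on first-order sample moments can beat the quasi-likelihood rate when $k=O(m)$.

(ii) At that rate, and for a polynomial term, a cluster of size $k$ is worth only $\exp\{(2/\sigma^2+o(1))(\log\log k)^2\}$ observations.

(iii) For the logit link, second moments remove the loss.

(iv) For the probit link with finitely many covariate values and $m/\log k\to\infty$, moments of any fixed order leave a cluster worth $O(1)$ observations.

Section 2 describes the procedures. Sections 3 and 4 state the results for first and higher moments. Section 5 contains some remarks, and Section 6 the proofs.

**2. Fences based on moments.** Let $\alpha_1,\dots,\alpha_m$ be independent $N(0,\sigma^2)$ random effects. Given these, the binary responses $y_{ij}$ are independent, with

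$$\mathrm P(y_{ij}=1\mid\alpha_i)=h\{\beta_0+\beta_1x_j+\delta f(x_j)+\alpha_i\}.\tag{2}$$

The function $f$ is known, the standard example being $f(x)=x^2$. Write $\theta=(\beta_0,\beta_1,\sigma,\delta)$. The candidates are the full model $M_{\rm f}$ and the submodel $M_1$ with $\delta=0$. The left side of (1) is then $T=\hat Q_{M_1}-\hat Q_{M_{\rm f}}$. We consider two designs.

1. *The grid design.* Here $x_j=j/k$ for $1\le j\le k$, and $f$ is continuous and not affine on $[0,1]$.

2. *The dose design.* Each of $L\ge3$ fixed, distinct covariate values occurs $k$ times in every cluster, and $f$ is not affine on these values.

Fix $\theta_0=(b_0,b_1,\sigma_0,0)$ with $b_1\ne0$ and $\sigma_0>0$. For $\theta$ outside $M_1$, the error of a selection rule is

$$\mathrm{err}(\theta)=\mathrm P_{\theta_0}(M_{\rm f}\text{ is selected})+\mathrm P_\theta(M_1\text{ is selected}).$$

Guessing gives error one. Limits are taken along sequences indexed by $n$, with $k\to\infty$. Informally, a class of rules has *effective sample size* $s_n$ if it can detect $\delta$ when $s_n\delta^2\to\infty$ but not when $s_n\delta^2\to0$.

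2.1. *The order of a rule.* Say that two sets of positions within a cluster have the same type if they carry the same covariate values, counted with multiplicity. Let $U_D$ be the vector that lists, for each type of size at most $D$, the total

$$\sum_{i=1}^m\ \sum_{A\text{ of that type}}\ \prod_{j\in A}y_{ij}.$$

A selection rule has *order $D$* if it depends on the data only through $U_D$. It may be randomized. In the lower bounds it may also use knowledge of the two parameter values being compared.

In the grid design, $U_1=\sum_iy_i$, where $y_i=(y_{ij})_{1\le j\le k}$. Put $g(\theta)=\mathrm E_\theta y_i$ and consider

$$Q(\theta)=\sum_{i=1}^m\{y_i-g(\theta)\}'W\{y_i-g(\theta)\}.\tag{3}$$

The GLMM measure of [11] has $W=I$. Up to a term free of $\theta$, (3) equals $m\{\bar y-g(\theta)\}'W\{\bar y-g(\theta)\}$, where $\bar y=U_1/m$. Thus $T$ and the fitted parameters are functions of $U_1$ whenever $W$ is. This includes the inverse of the model covariance matrix at a preliminary least squares estimate.

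Similarly, a composite log-likelihood built from margins of size at most $D$ is a function of $U_D$, provided that its weights depend only on types.

2.2. *The threshold.* If $T$ and the right side of (1) are computed from $U_D$, the fence has order $D$. This covers nonrandom thresholds and model-based scale estimates. It also covers adaptive choices of $c_n$ by a parametric bootstrap at the fitted parameters.

Some restriction is necessary, since an arbitrary threshold could encode the likelihood ratio test. However, suppose that a threshold $\hat c$ merely has the same order in probability as a positive function $\tau(U_D)$, under both hypotheses. If $T/\hat c$ tends in probability to $0$ under one hypothesis and to $\infty$ under the other, as in the consistency proof in [11], then so does $T/\tau(U_D)$. Our lower bounds therefore exclude this as well.

**3. Marginal means.** In this section we use the grid design and the logit link $h(u)=e^u/(1+e^u)$. Let $\alpha\sim N(0,\sigma_0^2)$, let $J$ be the closed interval with endpoints $b_0$ and $b_0+b_1$, and put

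$$u_j=b_0+b_1x_j,\qquad \tilde f(u)=f\{(u-b_0)/b_1\},$$

$$G(u)=\mathrm Eh(u+\alpha),\qquad K\varphi(u)=\mathrm E\{\varphi(\alpha)h(u+\alpha)\}.$$

ASSUMPTION A1. The functions $1$, $u$, $G''/G'$ and $\tilde f$ are linearly independent on $J$.

NOTE. The function $G''/G'$ is analytic and nonconstant on the real line, and it is bounded because $|h''|\le h'$. Hence A1 holds for every polynomial $f$ of degree at least two, and for $f(x)=1/(x+\tau)$ with $\tau>0$.

Let $V=\mathrm{Var}_{\theta_0}(y_i)$. We identify a function $a$ on $J$ with the vector $(a(u_j))_{j\le k}$, and write $\|a\|_*^2=a'V^{-1}a$. At $\theta_0$, the derivative of $g$ in $\delta$ is $\tilde fG'$, and the other three derivatives have the same span as $G'$, $uG'$ and $G''$. The quasi-likelihood information for $\delta$ in one cluster is therefore

$$\kappa_k=\min_{\lambda,\mu_1,\mu_2}\|\tilde fG'-\lambda uG'-\mu_1G'-\mu_2G''\|_*^2.\tag{4}$$

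Throughout, $c$ and $C$ denote positive constants that do not depend on $m$, $k$ or $\delta$.

LEMMA 1. *Under Assumption A1, for all large $k$ there are a number $\lambda_k$ and a bounded function $\varphi_k$, with $\mathrm E\varphi_k(\alpha)=0$, such that the function $r_k=(\tilde f-\lambda_ku)G'-K\varphi_k$ satisfies*

$$1+\lambda_k^2+\mathrm E\varphi_k^2(\alpha)+\sum_{j=1}^kr_k^2(u_j)\le C\kappa_k.$$

In other words, the effect of the term $\delta f$ on the marginal means can be imitated by multiplying the density of the random effect by $1+\delta\varphi_k$. A sample of $m$ random effects may show such a distortion by chance. The next theorem turns this observation into a finite-sample bound.

THEOREM 1. *Under Assumption A1, there are $C$ and $k_0$ such that, for all $m\ge1$, $k\ge k_0$ and $\delta\neq0$, every rule of order one satisfies*

$$\mathrm{err}(\theta_\delta)\ge1-C|\delta|\sqrt{(m+k)\kappa_k},$$

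*where $\theta_\delta=((1-\lambda_k\delta)b_0,(1-\lambda_k\delta)b_1,\sigma_0,\delta)$.*

Whenever this bound is positive, $\theta_\delta-\theta_0=O(k^{-1/2})$. The following result therefore shows that it is sharp in order when $k=O(m)$.

THEOREM 2. *Suppose that Assumption A1 holds, that $k=O(m)$, and that the parameter space $\Theta$ is a sufficiently small fixed closed ball about $\theta_0$. There is a weight matrix $W$, computed from $U_1$, for which (3) has the following property. Let the true parameter be $\theta_n\in\Theta$, with first three coordinates $(b_0,b_1,\sigma_0)+O(k^{-1/2})$ and last coordinate $\delta_n$. Then $T=O_{\rm P}(1)$ if $\delta_n=0$, and $T\to\infty$ in probability if $m\kappa_k\delta_n^2\to\infty$.*

The fence $T\le c_n$ is then consistent, provided that $c_n\to\infty$ slowly enough.

It remains to evaluate $\kappa_k$. Let $\Omega=\{z:|\mathrm{Im}\,z|<\pi\}$, the widest horizontal strip about the real axis in which $h$ is analytic. Let $\omega$ be the harmonic measure of $J$ in $\Omega$. Thus $\omega$ is continuous on $\bar\Omega$, harmonic on $\Omega\setminus J$, equal to one on $J$, and zero on $\partial\Omega$ and at infinity. Define

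$$\vartheta(f)=\inf\{s\in(0,1):\tilde f\text{ extends analytically to }\{\omega>s\}\},$$

with $\vartheta(f)=1$ if there is no such $s$.

THEOREM 3. *Under Assumption A1, the following hold as $k\to\infty$.*

(i) *If $f$ is a polynomial of degree at least two and $\ell=\log\log k$, then*

$$\log\kappa_k=\frac{2\ell^2}{\sigma_0^2}+O(\ell\log\ell).$$

(ii) *In general, $\kappa_k=o(k)$ and $\limsup(\log\kappa_k/\log k)=\vartheta(f)$.*

(iii) *If $f(x)=1/(x+\tau)$ with $\tau>0$, then $\kappa_k=k^{\omega(b_0-b_1\tau)+o(1)}$. Every exponent in $(0,1)$ arises for some $\tau$.*

For example, take $f(x)=x^2$ and $m=k=\sqrt n$. The detection boundary for rules of order one is $|\delta|=n^{-1/4-o(1)}$. By the next theorem, the boundary for the full data is $n^{-1/2}$.

**4. Higher moments.** We now ask whether a fence of higher order can recover the lost information. The answer depends on the link.

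4.1. *The logit link.* Put $\eta_j=\beta_1x_j+\delta f(x_j)$ and

$$Q(\beta_1,\delta)=\frac1k\sum_{i=1}^m\Big(\sum_jy_{ij}e^{-\eta_j/2}\Big)\Big(\sum_l(1-y_{il})e^{\eta_l/2}\Big).\tag{5}$$

This measure is convex, is a function of $U_2$, and involves no integration. Eliminating the intercept through discordant pairs is the Mantel–Haenszel device (see Liang [15]), and the loss is that of RankBoost (Freund et al. [7]). We minimize (5) over a fixed compact convex set that meets $\{\delta=0\}$ and contains the true $(\beta_1,\delta)$.

THEOREM 4. *Consider the logit link, either design, any $m\ge1$, and a bounded sequence of true parameters. For the measure (5), $T=O_{\rm P}(1)$ if $\delta_n=0$, and $T\to\infty$ in probability if $mk\delta_n^2\to\infty$. If $mk\delta_n^2\to0$, then $\mathrm{err}(b_0,b_1,\sigma_0,\delta_n)\to1$ for every rule.*

4.2. *The probit link.* The measure (5) works because translates of the logistic function satisfy a polynomial identity of degree two. The normal distribution function $\Phi$ has no such identity of any degree.

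LEMMA 2. *If $u_1,\dots,u_L$ are distinct real numbers, no nonzero polynomial vanishes on the curve $\{(\Phi(u_1+\alpha),\dots,\Phi(u_L+\alpha)):\alpha\in\mathbb R\}$.*

THEOREM 5. *Consider $h=\Phi$ and the dose design. Fix $D\ge1$, suppose that $k\to\infty$ and $m/\log k\to\infty$, and let $\theta_n=(b_0,b_1,\sigma_0,\delta_n)$ with $0\ne\delta_n\to0$.*

(i) *There are rules of order $D$ with $\mathrm{err}(\theta_n)\to0$ if and only if $m\delta_n^2\to\infty$. If $m\delta_n^2\to0$, then $\mathrm{err}(\theta_n)\to1$ for all such rules.*

(ii) *If $mk\delta_n^2\to\infty$, the likelihood ratio test of $\theta_0$ against $\theta_n$ has $\mathrm{err}(\theta_n)\to0$.*

In particular, fences of fixed order built on pairwise, triplewise or higher composite likelihoods all lose a factor of order $k$ in this model.

**5. Concluding remarks.** The effective sample size of a mixed model depends on the lack-of-fit measure, as well as on the design and the parameter. For a quadratic term in the logistic model with the grid design and $k=O(m)$, it is $mk$ for the measure (5), but only $mk^{o(1)}$ for the best version of (3). None of this contradicts the fixed-parameter consistency results of [11].

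The contrast between the two links recalls the special role of the logit in Chamberlain [3], where clusters are short and the law of the intercept is unrestricted. Here that law is known, and the loss comes entirely from reducing the data to moments.

Our lower bounds concern a term that is a function of the covariate already in the model, with a design common to all clusters. They are not claimed for unrelated covariates. The probit link with the grid design, and models with random slopes, are left open.

**6. Proofs.**

6.1. *Proof of Lemma 1.* For $w\in\mathbb R^k$, put $R_w(\alpha)=\sum_jw_jh(u_j+\alpha)$. Since $h(1-h)=h'$, conditioning on $\alpha$ gives

$$w'Vw=\mathrm{var}\,R_w(\alpha)+\sum_jG'(u_j)w_j^2.\tag{6}$$

This and $\mathrm{tr}\,V\le k$ give $cI\le V\le kI$. Also, $\|a\|_*=\sup\{w'a:w'Vw\le1\}$. If $\mathrm E\varphi=0$, then $w'K\varphi=\mathrm{cov}(\varphi,R_w)$, so

$$\|K\varphi\|_*^2\le\mathrm E\varphi^2.\tag{7}$$

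Integration by parts shows that $G'$ and $G''$ have the form $K\varphi$, with $\varphi=\alpha/\sigma_0^2$ and $\varphi=(\alpha^2-\sigma_0^2)/\sigma_0^4$. Thus $\|G'\|_*+\|G''\|_*\le C$.

Let $(\lambda_k,\mu_1,\mu_2)$ attain (4). The inequality $\|a\|_*^2\ge k^{-1}\sum_ja^2(u_j)$, Assumption A1 and convergence of Riemann sums give $\kappa_k\ge c(1+\lambda_k^2+\mu_1^2+\mu_2^2)$ for large $k$. Hence $a_k=(\tilde f-\lambda_ku)G'$ has $\|a_k\|_*^2\le C\kappa_k$.

Take $w=V^{-1}a_k$ and $\varphi_k=R_w-\mathrm ER_w$. The equation $Vw=a_k$ says that $r_k(u_j)=G'(u_j)w_j$. By (6),

$$\mathrm E\varphi_k^2+\sum_jr_k^2(u_j)\le w'Vw=\|a_k\|_*^2\le C\kappa_k.\qquad\square$$

6.2. *Proof of Theorem 1.* We offset the change in the fixed effects by moving the random effects, and then bound what remains. Bounding the information in a statistic by a transport argument is in the spirit of Ball, Barthe and Naor [1]. The remainder is controlled by the following inequality.

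LEMMA 3. *Let $Y_i$ be independent Bernoulli variables with means $p_i\in(0,1)$. Put $v_i=p_i(1-p_i)$, $\varepsilon_i=Y_i-p_i$, $B=\sum_iv_i$ and $S=\sum_iY_i$. For any real $a_i$,*

$$\mathrm E\Big[\Big\{\mathrm E\Big(\sum_ia_i\varepsilon_i\,\Big|\,S\Big)\Big\}^2\Big]\le\frac{(\sum_ia_iv_i)^2+\sum_ia_i^2v_i}{B}.$$

PROOF. Let $i\ne l$, let $S'=S-Y_i-Y_l$, and let $\Delta$ denote the forward difference. For any function $F$,

$$\mathrm E\{\varepsilon_iF(S)\}=v_i\mathrm E\{\Delta F(S')+p_l\Delta^2F(S')\},\qquad \mathrm E\{\varepsilon_i\varepsilon_lF(S)\}=v_iv_l\mathrm E\Delta^2F(S').$$

Hence $v_l\varepsilon_i-v_i\varepsilon_l$ and $(p_l-p_i)\varepsilon_i\varepsilon_l$ have the same conditional expectation given $S$. Multiply by $a_i/B$ and sum over $i\ne l$. It follows that $\sum_ia_i\varepsilon_i$ has the same conditional expectation as

$$\frac{\sum_ia_iv_i}{B}\sum_l\varepsilon_l+\frac1B\sum_{i<l}(a_i-a_l)(p_l-p_i)\varepsilon_i\varepsilon_l.$$

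The summands here are orthogonal, and $\sum_{i<l}(a_i-a_l)^2v_iv_l\le B\sum_ia_i^2v_i$. Jensen's inequality completes the proof. $\square$

We turn to the theorem. We may assume that $\delta^2k\kappa_k\le1$, since otherwise the bound is trivial for $C\ge1$. Put $e_j=f(x_j)-\lambda_ku_j$, so that $e_j^2\le C\kappa_k$. Let $t$ lie between $0$ and $\delta$. Under $\theta_t$, the conditional means are $p_{ij}=h(u_j+te_j+\alpha_i)$, and $|te_j|\le C$. Write $v_{ij}=p_{ij}(1-p_{ij})$ and $\varepsilon_{ij}=y_{ij}-p_{ij}$.

Expand $\varphi_k(\alpha)=\sum_{s\ge1}\gamma_s\mathrm{He}_s(\alpha/\sigma_0)$ in Hermite polynomials, and put $\psi(\alpha)=\sigma_0\sum_{s\ge1}\gamma_s\mathrm{He}_{s-1}(\alpha/\sigma_0)$. Then

$$\mathrm E\psi^2\le\sigma_0^2\mathrm E\varphi_k^2,\qquad\mathrm E(\varphi_kH)=\mathrm E(\psi H')\tag{8}$$

for every bounded smooth function $H$ with bounded derivative.

Let $F=F(U_1)\in[0,1]$ be the probability that the rule selects $M_{\rm f}$. The derivative of $\mathrm E_t(F\mid\alpha_1,\dots,\alpha_m)$ in $\alpha_i$ is the conditional expectation of $F\sum_j\varepsilon_{ij}$. By (8),

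$$\mathrm E_t\{F\varphi_k(\alpha_i)\}=\mathrm E_t\Big\{F\psi(\alpha_i)\sum_j\varepsilon_{ij}\Big\}.$$

Consequently, with $a_{ij}=e_j-\psi(\alpha_i)$,

$$\frac d{dt}\mathrm E_tF=\mathrm E_t\Big(F\sum_{i,j}e_j\varepsilon_{ij}\Big)=\mathrm E_t\Big\{F\sum_i\varphi_k(\alpha_i)\Big\}+\mathrm E_t\Big(F\sum_{i,j}a_{ij}\varepsilon_{ij}\Big).\tag{9}$$

The first term on the right is at most $C\sqrt{m\kappa_k}$ in absolute value.

Let $Z_j$ be the conditional expectation of $\sum_ia_{ij}\varepsilon_{ij}$ given $\sum_iy_{ij}$ and the random effects. Given the random effects, the columns of the data are independent. The last term of (9) therefore equals $\mathrm E_t(F\sum_jZ_j)$, and the $Z_j$ are orthogonal. So this term is at most $(\sum_j\mathrm E_tZ_j^2)^{1/2}$ in absolute value.

We have $\mathrm Ea_{ij}^2\le C\kappa_k$. Put $\rho_j(t)=\mathrm E(a_{ij}v_{ij})$. By (8), $\rho_j(0)=r_k(u_j)$. Since $h''$ is bounded, $|\rho_j(t)-\rho_j(0)|\le C|\delta|\kappa_k$. Thus

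$$\sum_j\rho_j^2(t)\le C\kappa_k+Ck\delta^2\kappa_k^2\le C\kappa_k.\tag{10}$$

Choose a constant $c_0>0$ with $\mathrm Ev_{ij}\ge2c_0$, and let $B_j=\sum_iv_{ij}$. Lemma 3, applied conditionally, and the independence of the $\alpha_i$ give

$$\mathrm E_t\big(Z_j^21_{\{B_j\ge c_0m\}}\big)\le\frac{m^2\rho_j^2(t)+Cm\kappa_k}{c_0m}.$$

The conditional second moment of $Z_j$ is also at most $\sum_ia_{ij}^2$. Hence, by Chebyshev's inequality,

$$\mathrm E_t\big(Z_j^21_{\{B_j<c_0m\}}\big)\le m\,\mathrm E(a_{1j}^2)\,\mathrm P(B_j-v_{1j}<c_0m)\le C\kappa_k.$$

Summing and using (10), we get $\sum_j\mathrm E_tZ_j^2\le C(m+k)\kappa_k$. So (9) is at most $C\sqrt{(m+k)\kappa_k}$ in absolute value. The theorem follows by integration, because $\mathrm{err}(\theta_\delta)=1+\mathrm E_0F-\mathrm E_\delta F$. $\square$

6.3. *Proof of Theorem 2.* Let $\dot g$ be the Jacobian of $g$. The second derivatives of the coordinates of $g$ are uniformly bounded on $\Theta$. By A1, if $\Theta$ is small and $k$ is large, then

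$$|\dot g(\theta)\tau|\ge c\sqrt k|\tau|,\qquad|g(\theta)-g(\theta^*)|\ge c\sqrt k|\theta-\theta^*|\tag{11}$$

for all $\theta,\theta^*\in\Theta$ and $\tau\in\mathbb R^4$. Put $V(\theta)=\mathrm{Var}_\theta(y_i)$; again $cI\le V(\theta)\le kI$. Let $\kappa(\theta)$ be the minimum of $\tau'\dot g(\theta)'V(\theta)^{-1}\dot g(\theta)\tau$ subject to $\tau_4=1$. Then $\kappa(\theta_0)=\kappa_k$, and by (11) the minimizer $\tau(\theta)$ satisfies $|\tau(\theta)|^2\le C\kappa(\theta)$.

We claim that, if $\theta-\theta^*=O(k^{-1/2})$, then

$$V(\theta)\le CV(\theta^*),\qquad\kappa(\theta)\le C\kappa(\theta^*).\tag{12}$$

Represent the two random effects as multiples of one standard normal variable $\xi$. The conditional means of $w'y_i$ then differ by at most $C|w|(1+|\xi|)$. With the decomposition in (6), this proves the first inequality, and by symmetry its reverse. The second follows by using $\tau(\theta^*)$ in the definition of $\kappa(\theta)$, since $|\{\dot g(\theta)-\dot g(\theta^*)\}\tau|\le C|\tau|$.

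Let $\tilde\theta$ be the least squares estimator over $\Theta$, rounded to the nearest point of a fixed maximal $m^{-1/2}$-separated subset of $\Theta$. Define

$$w=\kappa(\tilde\theta)^{-1/2}V(\tilde\theta)^{-1}\dot g(\tilde\theta)\tau(\tilde\theta),\qquad W=k^{-1}I+ww'.$$

Then $w'V(\tilde\theta)w=1$, $|w|\le C$ and $w'\dot g(\tilde\theta)=(0,0,0,\kappa(\tilde\theta)^{1/2})$.

Since $\mathrm E|\bar y-g(\theta_n)|^2\le k/m$, (11) gives $\tilde\theta-\theta_n=O_{\rm P}(m^{-1/2})$. With probability arbitrarily close to one, $\tilde\theta$ therefore lies in a nonrandom set of bounded cardinality. By a union bound, it suffices to treat nonrandom $\tilde\theta=\theta_n+O(m^{-1/2})$. This is Le Cam's discretization device.

Write $\|a\|_W^2=a'Wa$ and $Q^\circ(\theta)=m\|\bar y-g(\theta)\|_W^2$. By (12) and $k=O(m)$, we have $\mathrm EQ^\circ(\theta_n)=O(1)$. If $\delta_n=0$, then $0\le T\le Q^\circ(\theta_n)=O_{\rm P}(1)$.

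In the other case, by the triangle inequality it suffices to show that

$$\inf_{\theta\in M_1}\sqrt m\,\|g(\theta_n)-g(\theta)\|_W\to\infty.$$

Suppose instead that this distance stays bounded along a subsequence, for some points $\theta\in M_1$. By (11), $\theta-\theta_n=O(m^{-1/2})$. In particular $\delta_n=O(m^{-1/2})$, so $\tilde\theta-\theta_0=O(k^{-1/2})$ and $\kappa(\tilde\theta)\ge c\kappa_k$. A Taylor expansion at $\tilde\theta$ gives

$$\sqrt m\,w'\{g(\theta_n)-g(\theta)\}=\delta_n\sqrt{m\kappa(\tilde\theta)}+O(\sqrt{k/m}).$$

The left side is bounded and the right side is not, a contradiction. $\square$

6.4. *Proof of Theorem 3.* In this subsection we write $\sigma$ for $\sigma_0$. We use two classical facts (see DeVore and Lorentz [5]).

*Bernstein's theorem.* A function that is analytic and bounded by one on a fixed complex neighborhood of a compact interval is within $Ce^{-cN}$, on that interval, of a polynomial of degree at most $N$.

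*Markov's inequality.* If $P$ has degree at most $N$, then $\max_{[0,1]}|P'|\le2N^2\max_{[0,1]}|P|$. Consequently $|P|$ is at least half its maximum on some subinterval of length $1/(4N^2)$.

We also use the maximum principle for subharmonic functions bounded above. Its use to quantify analytic continuation in a strip is standard; see Trefethen [20].

LEMMA 4. *If $w'Vw\le1$ and $k$ is large, then $\sup_{\mathbb R}|R_w|\le E_k:=\exp(\ell^2/\sigma^2+C\ell)$.*

PROOF. By (6), $\sum_j|w_j|\le C\sqrt k$ and $\mathrm{var}\,R_w\le1$. In the variable $p=h(\alpha)$,

$$h(u+\alpha)=\frac{pe^u}{1-p+pe^u}.$$

For $u\in J$, these functions are analytic and uniformly bounded on a fixed neighborhood of $[0,1]$. So there is a polynomial $P$ of degree at most $N=\lceil C\log k\rceil$ with $|R_w(\alpha)-\mathrm ER_w-P(h(\alpha))|\le1$ for all $\alpha$. In particular, $\mathrm EP^2(h(\alpha))\le4$.

Take the middle half of the interval supplied by Markov's inequality. It corresponds to an interval of values of $\alpha$ that has length at least $1/(2N^2)$ and lies in $|\alpha|\le\log(16N^2)=2\ell+O(1)$. Its probability is at least $\exp(-2\ell^2/\sigma^2-C\ell)$. Hence $\max|P|\le\exp(\ell^2/\sigma^2+C\ell)$. Finally, $R_w(-\infty)=0$, so $\sup|R_w|\le2(1+\max|P|)$. $\square$

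LEMMA 5. *Let $F_k$ be analytic in $\Omega$, real on $J$, and uniformly bounded on each compact subset of $\Omega$. If $\sum_{j\le k}F_k^2(u_j)=O(1)$, then $\max_J|F_k|=O(k^{-1/2}\log k)$. Moreover, $|F_k(z)|\le k^{-\omega(z)/2+o(1)}$ uniformly on compact subsets of $\Omega$.*

PROOF. Approximate $F_k$ within $1/k$ on $J$ by a polynomial $P$ of degree at most $N=\lceil C\log k\rceil$. By Markov's inequality, $|P|\ge\frac12\max_J|P|$ at no fewer than $k/(8N^2)$ of the $u_j$. This proves the first assertion. For $0<\epsilon<1$, the maximum principle on $\{\epsilon<\omega<1\}$ now gives

$$|F_k|\le C_\epsilon(k^{-1/2}\log k)^{(\omega-\epsilon)/(1-\epsilon)},$$

and the second assertion follows. $\square$

We next record some properties of $G'$. If $\gamma$ is the density of $\alpha$, then $G'(z)=\int h'(s)\gamma(s-z)\,ds$ is entire. For real $s$ we have $h'(s)\le e^{-|s|}$ and $|h'(s)-e^s|\le2e^{2s}$. Also $|\gamma(s-z)|\le C\gamma(s-\mathrm{Re}\,z)$ on $\bar\Omega$. Thus, on $\bar\Omega$,

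$$|G'(z)|\le Ce^{-|\mathrm{Re}\,z|},\qquad G'(z)=e^{z+\sigma^2/2}+O(e^{2\mathrm{Re}\,z}).\tag{13}$$

Furthermore, $G'$ has no zero in $\Omega$. It is positive on the real line, and

$$G'(z)=\sigma^{-2}\mathrm E[\alpha\{h(z+\alpha)-h(z)\}]=\sigma^{-2}h(z)\,\mathrm E\frac{\alpha(e^\alpha-1)}{1+e^{z+\alpha}}.$$

Since $\alpha(e^\alpha-1)>0$ almost surely, the last expectation has nonzero imaginary part when $0<|\mathrm{Im}\,z|<\pi$.

Finally, $|h(z)|\le C/(\pi-|\mathrm{Im}\,z|)$ on $\Omega$. So $K\varphi_k$ is analytic there, with

$$|K\varphi_k(z)|\le\frac{C\sqrt{\kappa_k}}{\pi-|\mathrm{Im}\,z|}.\tag{14}$$

*Upper bound in* (i). Let $w'Vw\le1$, and put $H_w(z)=\sum_jw_j/(1-e^{z-u_j})$. The only poles of $H_w$ in $\bar\Omega$ are the $u_j$, with residues $-w_j$. It is bounded at infinity in $\bar\Omega$, and $H_w(x\pm i\pi)=R_w(-x)$. Integrate $\tilde fG'H_w$ around the strip. By (13) and Lemma 4,

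$$\Big|\sum_jw_j\tilde f(u_j)G'(u_j)\Big|\le CE_k.$$

Therefore $\kappa_k\le\|\tilde fG'\|_*^2\le CE_k^2$.

*Lower bound in* (i). Let $q=\lceil\ell^3\rceil$ and $A_0=2\ell-8\log\ell$. For $A\in\{A_0,A_0+1\}$, define

$$\Lambda F=\frac1{2\pi}\int_{-\pi}^\pi F(-A+iy)(1+e^{iy})^q\,dy.$$

We apply $\Lambda$ to the three terms of the identity $a_k=K\varphi_k+r_k$, where $a_k(z)=\{\tilde f(z)-\lambda_kz\}G'(z)$.

First, a residue calculation in the variable $e^{iy}$ gives

$$\Lambda h(\cdot+\alpha)=(1-e^{A-\alpha})^q1_{\{\alpha>A\}}.$$

By Fubini's theorem and the Cauchy–Schwarz inequality,

$$|\Lambda K\varphi_k|\le C\sqrt{\kappa_k}\,e^{-A^2/(4\sigma^2)}.\tag{15}$$

Second, by (13), the bound (14) also holds for $r_k$. Lemma 5 then gives $|r_k|\le\sqrt{\kappa_k}\,k^{-1/3}$ on $J$ for large $k$. Put $b=\pi-1/\ell$. On the strip $|\mathrm{Im}\,z|\le b$ we have $|r_k|\le C\ell\sqrt{\kappa_k}$. On that strip, the function

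$$\Upsilon(z)=-\int_J\log\Big|\tanh\frac{\pi(z-u)}{4b}\Big|\,du$$

is continuous, harmonic off $J$, zero on the boundary lines, and bounded uniformly in $k$. The maximum principle yields

$$|r_k(z)|\le C\ell\sqrt{\kappa_k}\exp\{-c\Upsilon(z)\log k\}.$$

Let $z=-A+iy$ with $|y|\le\pi-\frac12$, and put $\zeta=e^{\pi(z-u)/(2b)}$. Then $|\zeta|<1$, and $\mathrm{Re}\,\zeta\ge ce^{-A/2}$ because $\pi/(2b)=\frac12+O(1/\ell)$. Moreover,

$$-\log\Big|\tanh\frac{\pi(z-u)}{4b}\Big|=\frac12\log\Big(1+\frac{4\,\mathrm{Re}\,\zeta}{|1-\zeta|^2}\Big)\ge c\,\mathrm{Re}\,\zeta.$$

Hence $\Upsilon(z)\log k\ge ce^{\ell-A/2}\ge c\ell^4$. These values of $y$ contribute at most $C\ell\sqrt{\kappa_k}\,2^qe^{-c\ell^4}$ to $|\Lambda r_k|$. For the remaining $y$, use $|1+e^{iy}|\le\pi-|y|\le\frac12$ and the bound (14) for $r_k$. Altogether,

$$|\Lambda r_k|\le C\sqrt{\kappa_k}\,2^{-q}.\tag{16}$$

Third, apply Cauchy's theorem to $a_k(z)(1+e^{z+A})^q$ on the half-strip $\mathrm{Re}\,z\le-A$. This gives

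$$\Lambda a_k=\frac1\pi\int_{-\infty}^{-A}\mathrm{Im}\,a_k(x+i\pi)\,(1-e^{x+A})^q\,dx.$$

Let $d\ge2$ be the degree of $f$. Then $P_1(x)=\pi^{-1}\mathrm{Im}\,\tilde f(x+i\pi)$ is a polynomial of degree $d-1$. By (13),

$$\Lambda a_k=-\frac{e^{\sigma^2/2-A}}{q+1}\Big[\mu(A)-\lambda_k+O\{(1+|\lambda_k|)e^{-\ell}\}\Big],$$

where

$$\mu(A)=(q+1)\int_0^1P_1(\log t-A)(1-t)^q\,dt=O(\ell^{d+3}).$$

The polynomial $P_1(x)-P_1(x-1)$ is nonzero. Near $-\infty$ it has constant sign and is bounded away from zero, so $|\mu(A_0)-\mu(A_0+1)|\ge c$. For one of the two choices of $A$, therefore, $|\mu(A)-\lambda_k|\ge c/2$. For this choice the error term is $o(|\mu(A)-\lambda_k|)$, because $|\lambda_k|\le|\mu(A)-\lambda_k|+O(\ell^{d+3})$. With (15) and (16), we obtain

$$c\ell^{-3}e^{-A}\le|\Lambda a_k|\le C\sqrt{\kappa_k}\,\{e^{-A^2/(4\sigma^2)}+2^{-q}\}.$$

It follows that $\log\kappa_k\ge A^2/(2\sigma^2)-O(\ell)=2\ell^2/\sigma^2-O(\ell\log\ell)$.

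*Part* (ii). The functions $K\varphi$, with $\varphi$ bounded and centered, are dense in $C(J)$. Indeed, suppose that a signed measure $\nu$ on $J$ annihilates them. Then $\int h(u+\alpha)\,\nu(du)$ is constant in $\alpha$, and its limit at $-\infty$ is zero. Expanding in powers of $e^\alpha$ gives $\int e^{su}\nu(du)=0$ for $s=1,2,\dots$, so $\nu=0$. By (7) and $V\ge cI$,

$$\sqrt{\kappa_k}\le(\mathrm E\varphi^2)^{1/2}+C\sqrt k\max_J|\tilde fG'-K\varphi|$$

for each such $\varphi$. Hence $\kappa_k=o(k)$.

Suppose that $\vartheta(f)<s<1-\epsilon<1$. Then $\tilde f$ is analytic on a neighborhood of the compact set $\{\omega\ge s\}$. By the residue theorem, there is a fixed cycle $\Gamma\subset\{0<\omega<s\}$ such that

$$\sum_jw_j\tilde f(u_j)G'(u_j)=-\frac1{2\pi i}\oint_\Gamma\tilde fG'H_w\,dz.$$

If $w'Vw\le1$, then $|H_w|\le E_k=k^{o(1)}$ on $\partial\Omega$, and $|H_w|\le C_\epsilon\sqrt k$ on $\{\omega=1-\epsilon\}$. The maximum principle gives $|H_w|^2\le k^{s/(1-\epsilon)+o(1)}$ on $\Gamma$, and the same bound follows for $\kappa_k$. So the upper limit in (ii) is at most $\vartheta(f)$. This is also true if $\vartheta(f)=1$, because $\kappa_k=o(k)$.

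Conversely, suppose that $\kappa_k\le k^s$ for all large $k$, where $0<s<1$. Put $F_k=K\varphi_k+\lambda_kzG'$, so that $\tilde fG'-F_k=r_k$ on $J$. The grid for $k$ is contained in the grid for $2k$. By Lemma 1 and (14), Lemma 5 applies to $k^{-s/2}(F_{2k}-F_k)$, giving

$$|F_{2k}(z)-F_k(z)|\le k^{\{s-\omega(z)\}/2+o(1)}.$$

Along powers of two, $F_k$ therefore converges locally uniformly on $\{\omega>s\}$ to an analytic function $F$. Since $k^{-1}\sum_jr_k^2(u_j)\to0$, convergence of Riemann sums shows that $F=\tilde fG'$ on $J$. Thus $F/G'$ extends $\tilde f$, and $\vartheta(f)\le s$. As $\kappa_k\ge c$, this proves (ii).

*Part* (iii). Put $z_\tau=b_0-b_1\tau$, so that $\tilde f(z)=b_1/(z-z_\tau)$. Part (ii) gives the upper bound. The function $(z-z_\tau)r_k(z)/\sqrt{\kappa_k}$ satisfies the hypotheses of Lemma 5, and its value at $z_\tau$ is $b_1G'(z_\tau)/\sqrt{\kappa_k}$. This gives the lower bound. Finally, $\omega(z_\tau)$ is continuous in $\tau$, with limits one at $0$ and zero at $\infty$. $\square$

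6.5. *Proof of Theorem 4.* Put $z_j=(x_j,f(x_j))'$, and let $p_{ij}$ be the true conditional means. At the true parameter, $p_{ij}(1-p_{il})e^{(\eta_l-\eta_j)/2}$ is symmetric in $j$ and $l$. The gradient $\nabla$ of (5) at that point therefore has mean zero given the random effects. Changing one response changes $\nabla$ by $O(1)$, so the Efron–Stein inequality gives $\nabla=O_{\rm P}(\sqrt{mk})$.

Throughout the parameter set, the Hessian of (5) is at least $cH$, where

$$H=k^{-1}\sum_{i,j,l}y_{ij}(1-y_{il})(z_j-z_l)(z_j-z_l)'.$$

Since $f$ is not affine and $p_{ij}(1-p_{il})\ge ce^{-|\alpha_i|}$, the conditional mean of $H$ is at least $ck\sum_ie^{-|\alpha_i|}I$ for large $k$. By the Efron–Stein inequality again, $H$ differs from this mean by $O_{\rm P}(\sqrt{mk})$. Also $m^{-1}\sum_ie^{-|\alpha_i|}\ge\exp(-m^{-1}\sum_i|\alpha_i|)$.

Thus, with probability tending to one, the Hessian is at least $mk\xi_nI$, where $\xi_n>0$ and $1/\xi_n=O_{\rm P}(1)$. At distance $t$ from the true parameter, the increase in $Q$ is then at least

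$$\frac{mk\xi_nt^2}2-|\nabla|t\ge\frac{mk\xi_nt^2}4-\frac{|\nabla|^2}{mk\xi_n}.$$

The last fraction is $O_{\rm P}(1)$, and $t\ge|\delta_n|$ on $M_1$. Both assertions about $T$ follow.

For the final assertion, the Kullback–Leibler divergence between the two laws is at most $Cmk\delta_n^2$, even if the random effects are observed. Pinsker's inequality completes the proof. $\square$

6.6. *Proof of Lemma 2.* We use Ostrowski's theorem (see Kolchin [14]). Let $\mathcal F$ be a field of meromorphic functions on $\mathbb C$ that contains the constants and is closed under differentiation. If meromorphic functions with derivatives in $\mathcal F$ are algebraically dependent over $\mathcal F$, then a nontrivial linear combination of them, with constant coefficients, lies in $\mathcal F$.

Let $\mathcal F$ be generated over $\mathbb C$ by $\alpha$ and the functions $\Phi'(u_t+\alpha)$. As $\alpha\to+\infty$, each nonzero element of $\mathcal F$ has the form

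$$e^{a\alpha^2+b\alpha}\{\rho(\alpha)+O(e^{-c\alpha})\},$$

with $a,b$ real and $\rho$ a nonzero rational function. To see this, factor the dominant exponential out of its numerator and denominator.

If the lemma fails, some nontrivial combination $\sum_t\gamma_t\{1-\Phi(u_t+\alpha)\}$ lies in $\mathcal F$. Let $u_s$ be the smallest $u_t$ with $\gamma_t\ne0$, and divide by $\gamma_s\Phi'(u_s+\alpha)$. The result equals $\mathcal R(u_s+\alpha)+O(e^{-c\alpha})$, where $\mathcal R=(1-\Phi)/\Phi'$ is Mills' ratio.

Since $\mathcal R(x)\sim1/x$, we must have $a=b=0$. So $\mathcal R$ has the same asymptotic series at infinity as a rational function. This is impossible, because that series, $\sum_{j\ge0}(-1)^j(2j-1)!!\,x^{-2j-1}$, diverges for every $x$. $\square$

6.7. *Proof of Theorem 5.* Label the doses $x_1,\dots,x_L$. For one cluster, let $N=(N_1,\dots,N_L)$ count the successes at each dose. Given $\alpha$, the $N_t$ are independent binomial variables with $k$ trials and success probabilities

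$$p_t(\alpha)=\Phi\{b_0+b_1x_t+\delta_nf(x_t)+\alpha\}.$$

For a multi-index $\nu$, write $\binom z\nu=\prod_t\binom{z_t}{\nu_t}$. Then $U_D$ is the sum of $m$ independent copies of $(\binom N\nu)_{1\le|\nu|\le D}$. Let $d$ be the dimension of this vector, and put $Y_\nu=k^{-|\nu|}\binom N\nu$.

The vector $Y$ is bounded. It converges in law to $(p(\alpha)^\nu/\nu!)_\nu$ evaluated at $\delta=0$. By Lemma 2, the covariance matrix $\Sigma$ of this limit is nonsingular.

A central limit theorem is not enough for our purpose, since a rule may exploit arithmetic properties of the integers in $U_D$. We prove a local limit theorem instead. Steps 1–3 apply to any sequence $\delta_n\to0$, including $\delta_n=0$, and to any subsequence.

*Step 1. If $R_n$ are real polynomials of degree at most $D$ and $|\mathrm Ee^{2\pi iR_n(p(\alpha))}|\to1$, then the nonconstant coefficients of $R_n$ tend to zero.*

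We may remove the constant terms. Suppose first that the coefficients converge along a subsequence to those of $R\ne0$. Then $R(p(\alpha))$, at $\delta=0$, is constant modulo one. By continuity it is constant, contrary to Lemma 2.

Suppose next that the norms of the coefficient vectors tend to infinity along a subsequence. Divide by these norms and pass to a limit $R\neq 0$. By Lemma 2, the derivative of $R(p(\alpha))$, at $\delta=0$, is bounded away from zero on some compact interval $I$. The normalized phases converge in $C^2(I)$. Integration by parts shows that the contribution of $I$ to the expectation tends to zero. The modulus of the expectation is then at most $1-\mathrm P(\alpha\in I)+o(1)$, again a contradiction.

*Step 2. Put $\chi_n(s)=\mathrm Ee^{2\pi is'Y}$ and $\mathcal B_k=\{s:|s_\nu|\le k^{|\nu|}/2\text{ for all }\nu\}$. For every $\epsilon>0$,*

$$\limsup_n\ \sup\{|\chi_n(s)|:s\in\mathcal B_k,\ |s|\ge\epsilon\}<1.\tag{17}$$

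Suppose that $s=s^{(n)}\in\mathcal B_k$ and $|\chi_n(s)|\to1$. We must show that $s\to0$. Put $t_\nu=s_\nu k^{-|\nu|}$ for $\nu\ne0$, and choose $t_0\in[-\frac12,\frac12]$ so that the polynomial

$$P(z)=\sum_{|\nu|\le D}t_\nu\binom z\nu$$

satisfies $\mathrm Ee^{2\pi iP(N)}=|\chi_n(s)|$. All $|t_\nu|\le\frac12$. Writing $\langle\cdot\rangle$ for the distance to the nearest integer, we have $\mathrm E\langle P(N)\rangle\to0$.

We pass from typical lattice points to prescribed ones by the self-correction argument used in testing polynomials (Rubinfeld and Sudan [19]). Differences of order $D+1$ annihilate $P$, so for $z,a\in\mathbb Z^L$,

$$\langle P(z)\rangle\le\sum_{j=1}^{D+1}\binom{D+1}j\langle P(z+ja)\rangle.$$

Restrict $\alpha$ to a bounded interval, suppose that $|z-kp(\alpha)|_\infty\le D+1$, and average over $a\in\{1,\dots,\lfloor\sqrt k\rfloor\}^L$. By the de Moivre–Laplace theorem, $N$ takes each value $z+ja$ with conditional probability at least $ck^{-L/2}$. Hence

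$$\langle P(z)\rangle\le C\,\mathrm E\{\langle P(N)\rangle\mid\alpha\}.$$

Since the interval is arbitrary, the maximum of $\langle P(z)\rangle$ over these $z$ is $o_{\rm P}(1)$.

Let $z_0=\lfloor kp(\alpha)\rfloor$, coordinatewise. In Newton's formula

$$P(z)=\sum_\nu\Delta^\nu P(z_0)\binom{z-z_0}\nu,$$

each coefficient is thus within $o_{\rm P}(1)$ of an integer. Rounding the coefficients gives an integer-valued polynomial $Z_\alpha$. It can be written as $Z_\alpha(z)=\sum_{|\nu|\le D}j_\nu(\alpha)\binom z\nu$ with integers $j_\nu(\alpha)$. Because $kp(\alpha)-z_0$ is bounded,

$$\{\Delta^\nu(P-Z_\alpha)\}(kp(\alpha))=o_{\rm P}(1)\qquad\text{for all }|\nu|\le D.\tag{18}$$

We show by downward induction on $|\nu|$ that $j_\nu(\alpha)=0$ with probability tending to one. Assume this for all indices of higher order, and put $R_\nu(p)=(\Delta^\nu P)(kp)$. Then (18) becomes

$$R_\nu(p(\alpha))=j_\nu(\alpha)+o_{\rm P}(1).$$

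By Step 1, the nonconstant coefficients of $R_\nu$ tend to zero. Its constant term is $t_\nu$, so $j_\nu(\alpha)=t_\nu+o_{\rm P}(1)$. Since $|t_\nu|\le\frac12$, the induction is complete.

At $\nu=0$, we have shown that the nonconstant coefficients of $P(kp)$ tend to zero. The polynomials $k^{-|\nu|}\binom{kp}\nu$ converge coefficientwise to the linearly independent monomials $p^\nu/\nu!$. Hence $s\to0$, which proves (17).

*Step 3. The local limit.* For $z\in\mathbb Z^d$, put $\tilde z_\nu=k^{-|\nu|}z_\nu$. Fourier inversion gives

$$\mathrm{vol}(\mathcal B_k)\,\mathrm P(U_D=z)=\int_{\mathcal B_k}\chi_n(s)^me^{-2\pi is'\tilde z}\,ds.$$

By (17), the region $|s|\ge\epsilon$ contributes at most $k^Ce^{-cm}$. This is $o(m^{-d/2})$, because $m/\log k\to\infty$.

For small $\epsilon$, boundedness of $Y$ and nonsingularity of $\Sigma$ give $|\chi_n(s)|\le e^{-c|s|^2}$ on $|s|\le\epsilon$. Rescale $s$ by $\sqrt m$, expand to second order and use dominated convergence. Uniformly in $z$,

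$$m^{d/2}\,\mathrm{vol}(\mathcal B_k)\,\mathrm P(U_D=z)=\phi_\Sigma\{(\tilde z-m\mathrm EY)/\sqrt m\}+o(1),\tag{19}$$

where $\phi_\Sigma$ is the $N(0,\Sigma)$ density.

*Part* (i). We have $\mathrm EY_\nu=k^{-|\nu|}\prod_t\binom k{\nu_t}\,\mathrm Ep(\alpha)^\nu$. Therefore

$$\mu_n:=\sqrt m\,(\mathrm E_{\theta_n}Y-\mathrm E_{\theta_0}Y)=O(\sqrt m\,|\delta_n|).$$

Suppose that $m\delta_n^2$ is bounded along a subsequence. Apply (19) under both laws, and sum over the $z$ whose standardized values lie in a fixed ball. These are Riemann sums, and by Chebyshev's inequality the omitted probabilities are uniformly small if the ball is large.

It follows that the total variation distance between the two laws of $U_D$ differs by $o(1)$ from that between $N(0,\Sigma)$ and $N(\mu_n,\Sigma)$. It is thus bounded away from one along the subsequence, and it tends to zero if $m\delta_n^2\to0$. This proves the two negative assertions.

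If $m\delta_n^2\to\infty$, choose a dose with $f(x_t)\ne0$. The average of $N_t/k$ over the clusters has variance at most $1/m$, and its two means differ by at least $c|\delta_n|$. Thresholding midway between them gives a rule of order one with vanishing error.

*Part* (ii). Choose $\gamma_t$ with $\sum_t\gamma_t=\sum_t\gamma_tx_t=0$ and $\sum_t\gamma_tf(x_t)=1$. Put

$$\varpi(p)=\prod_t\{p_t(1-p_t)\}^3,\qquad\zeta(p)=\varpi(p)\sum_t\gamma_t\Phi^{-1}(p_t).$$

Then $\zeta$ extends to a continuously differentiable function on $[0,1]^L$. When the coefficient of $f$ is $\delta$, we have $\zeta(p(\alpha))=\delta\varpi(p(\alpha))$. Consequently,

$$\mathrm{var}\,\zeta(N/k)\le C(k^{-1}+\delta^2).$$

The conditional mean of $\zeta(N/k)$ is the Bernstein polynomial of $\zeta$ at $p(\alpha)$, and its gradient converges uniformly to that of $\zeta$. So the derivative of $\mathrm E\zeta(N/k)$ in $\delta$ tends to $\mathrm E_{\theta_0}\varpi(p(\alpha))>0$ as $k\to\infty$ and $\delta\to0$. The means under $\theta_0$ and $\theta_n$ thus differ by at least $c|\delta_n|$.

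Average $\zeta(N/k)$ over the clusters, and threshold midway between the two means. By Chebyshev's inequality, the error is at most $C\{(mk\delta_n^2)^{-1}+m^{-1}\}$, which tends to zero. The likelihood ratio test with threshold one has the smallest error among all rules, so its error also tends to zero. $\square$
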